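# On Anti-Causal Domain Adaptation without Class Separation: Sharp Minimax Rates for Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Gong, Manton, Aickelin and Zhu studied prediction from $m$ labelled source samples and $n$ unlabelled target samples when the label causes the feature. They obtained a log-loss excess risk of order $1/n$ under general, conditional and target shift alike. Their theorem is asymptotic, concerns one fixed parameter, and needs a non-singular Fisher information.

We remove these three restrictions for $K$ classes whose feature distributions belong to a common one-parameter family. We determine the minimax excess risk, up to constant factors, for all $m$ and $n$ as a function of the class separation, which may be zero. A mixture strategy that does not know the separation attains it. The three shifts turn out to have different rates. For example, without separation the minimax risk does not vanish under general or target shift, while under conditional shift with $m\le n$ it has order
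$$\frac1m+\max_{2\le b\le K} m^{-1/b}\Big(\frac mn\Big)^{1/(2K-b)}.$$

## 1 Introduction

In unsupervised domain adaptation, a learner sees labelled data from a source domain and unlabelled data from a target domain, and must predict target labels. Semi-supervised learning (SSL) is the case in which the domains agree. Schölkopf et al. (2012) argued that unlabelled data can help in anti-causal problems, where the label $Y$ causes the feature $X$.

Wu et al. (2024) made this quantitative. Their theorem "Excess Risk with Anti-causal Learning" lets $n\to\infty$ with $m\asymp n^p$ at a fixed parameter. It gives order $1/n$ under each type of shift and $1/(m+n)$ in SSL. In that limit, a mechanism shared between different domains improves only the constant. The constant, however, involves the inverse Fisher information of the unlabelled data, which diverges as classes become similar. The theorem therefore does not say how much data is needed when classes are hard to tell apart.

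This paper answers that question with matching upper and lower bounds. Under conditional shift, the source data make uniformly consistent prediction possible with no separation at all. Under target shift, they reduce the separation that is needed. In both cases the risk is in general larger than the sum of a source error and a target error. With four or more classes, it passes through intermediate regimes governed by geometric means of $m$ and $n$.

## 2 Related Work

**Causality and Domain Adaptation.** The closest work is Wu et al. (2024), whose loss, shift conditions and predictor we adopt. Kostin et al. (2026) give finite-sample guarantees for causal invariance when target labels are available. For target shift, Lipton et al. (2018) give bounds in terms of the conditioning of a confusion matrix, and Maity et al. (2022) find non-parametric minimax rates for two classes.

**Semi-Supervised Learning.** Zhu (2020) treats models with non-singular Fisher information. Tifrea et al. (2023) obtain separation-dependent rates for two symmetric Gaussians.

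**Finite Mixtures.** For a single unlabelled sample, Heinrich and Kahn (2018) and Wu and Yang (2020) establish the rate $n^{-1/(4K-2)}$ for the mixing distribution. Nguyen et al. (2026) and the preprint arXiv:2612.46005 give separation-dependent rates for Gaussian mixtures. Batenkov et al. (2021) show that a roughly evenly spaced cluster of $g$ atoms with spacing $\Delta$ amplifies noise in the weights by $\Delta^{1-2g}$. Our general-shift and SSL rates are the predictive counterparts of this known exponent.

For exactly known weights, Manole and Ho (2020) treat two Gaussian components. The injectivity of weighted power sums on ordered points goes back to Ursell (1959) and Arnold (1986). Our main contribution is the pair of rates for conditional and target shift, where the weights or the atoms are known only approximately, from a second sample. To our knowledge these rates are new.

Several of our tools are borrowed:

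- Moment comparison by interpolating polynomials follows Wu and Yang (2020).
- Polynomials with prescribed sign changes are classical (Karlin and Studden, 1966).
- For Gaussians, the equivalence of Hellinger and moment distances appears in Doss et al. (2023).
- Priors on nets and the testing argument for posteriors follow Ghosal et al. (2000).
- The simplest of our lower-bound constructions is the Prony curve of Akinshin et al. (2017).

## 3 Preliminaries

We write $\lVert\cdot\rVert$ for the maximum norm of a vector, and $\lVert\phi\rVert_1$ for the sum of the absolute coefficients of a polynomial. The divided difference of $\phi$ at possibly repeated points is $\phi[z_1,\dots,z_{l+1}]$. For $\phi\in C^l$ it is continuous in the points and bounded by $\sup|\phi^{(l)}|$.

Constants $c,C>0$, and those in $\lesssim$ and $\asymp$, depend only on $K$ and on the family and the numbers $\kappa,\delta$ fixed in Section 4. They never depend on $m$, $n$, $\Delta$ or the true parameter. We set $1/0=\infty$.

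### 3.1 Information Theory Basics

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard inequalities (Tsybakov, 2009, Section 2.4)
$$\tfrac14\lVert P-P'\rVert_{L^1}^2\le H^2\le \mathrm{KL}\le\chi^2,\qquad \int dP\wedge dP'\ge\tfrac12e^{-\mathrm{KL}(P\Vert P')}.\tag{1}$$

### 3.2 Prediction with Mixture Strategy

Let $\xi=(\theta_s,\theta_t)$ collect the source and target parameters. Write $P_\theta$ for the law of $(X,Y)$ and $P^X_\theta$ for its feature marginal. Given a prior $\omega$ and training data $\mathcal D$, the mixture strategy predicts with
$$Q_\omega(y\mid x,\mathcal D)=\frac{\int P_{\theta_t}(x,y)\,\omega(d\xi\mid\mathcal D)}{\int P^X_{\theta_t}(x)\,\omega(d\xi\mid\mathcal D)} .$$

## 4 Problem Formulation

The data $\mathcal D$ have law $\mathbb P_\xi=P_{\theta_s}^{\otimes m}\otimes(P^X_{\theta_t})^{\otimes n}$, where $m,n\ge1$. For an independent test pair $(X',Y')\sim P_{\theta_t}$, the excess risk of a predictor $Q$ is
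$$\mathcal R_\xi(Q)=\mathbb E_\xi\log\frac{P_{\theta_t}(Y'\mid X')}{Q(Y'\mid X',\mathcal D)} .$$

### 4.1 Causal Setting

The label $Y\in\{1,\dots,K\}$, with $K\ge2$, is drawn first, from a distribution $\pi$. Given $Y=y$, the feature has density $f_{\mu_y}$. Thus $\theta=(\pi,\mu)$ and $P_\theta(x,y)=\pi_yf_{\mu_y}(x)$. We fix $\kappa\in(0,1/K)$ and let
$$\Lambda=\Big\{(\pi,\mu):\ \pi_y\ge\kappa,\ \textstyle\sum_y\pi_y=1,\ 0\le\mu_1\le\dots\le\mu_K\le1\Big\}.$$
The ordering resolves label swapping, which Wu et al. also assume has been resolved. Ties are allowed. Each shift condition is a set of pairs:

- General shift: $\Omega_G=\Lambda^2$.
- Conditional shift: $\Omega_C=\{\xi\in\Lambda^2:\pi^s=\pi^t\}$.
- Target shift: $\Omega_T=\{\xi\in\Lambda^2:\mu^s=\mu^t\}$.
- SSL: $\Omega_S=\{\xi\in\Lambda^2:\theta_s=\theta_t\}$.

### 4.2 Parametric Models

**Assumption 1 (Class-Conditional Family).** The $f_u$, $u\in[0,1]$, are positive densities with respect to a measure $\nu$, and $u\mapsto f_u(x)$ is $C^{2K-1}$.

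- **Condition 1:** The envelope $F=\max_{0\le l<2K}\sup_u|\partial_u^lf_u|$ satisfies $\sup_u\int F^2/f_u\,d\nu<\infty$.
- **Condition 2:** For distinct points $z_j$ and positive integers $k_j$ with $\sum_jk_j=2K$, the functions $\partial_u^lf_{z_j}$, $0\le l<k_j$, are linearly independent in $L^1(\nu)$.

This assumption is in force throughout. Condition 2 is a strong identifiability condition of the kind used by Heinrich and Kahn (2018). It concerns the family only, and does not stop the true classes from coinciding.

Both conditions hold for $f_u\propto e^{uT(x)}$ if the natural parameter space is $\mathbb R$ and the law of $T$ has at least $2K$ support points. Indeed, $F^2/f_u\lesssim e^{C|T|}$, and a non-zero exponential polynomial with $2K$ coefficients has at most $2K-1$ real zeros. This covers Gaussian location families, Poisson families, and binomial families with at least $2K-1$ trials.

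**Definition 1 (Separation Classes).** Fix $\delta\in(0,1/(2K)]$. For $2\le g\le K$ and $0\le\Delta\le\delta/K$, let $\Lambda(g,\Delta)$ consist of the $\theta\in\Lambda$ with
$$\mu_{y+1}-\mu_y\ge\Delta\quad(y\le K-1),\qquad \mu_{y+g}-\mu_y\ge\delta\quad(y\le K-g).$$

Thus at most $g$ classes may crowd together, and $\Lambda(K,0)=\Lambda$. For $\bullet\in\{G,C,T,S\}$, the minimax excess risk is
$$\mathcal R^*_\bullet(g,\Delta)=\inf_Q\ \sup\{\mathcal R_\xi(Q):\xi\in\Omega_\bullet,\ \theta_t\in\Lambda(g,\Delta)\}.$$

## 5 Main Results

Table 1 previews the results. All proofs are in the Appendix.

| Condition | Fixed parameter (Wu et al.) | Minimax, separation $\Delta$ | Minimax, no separation |
|---|---|---|---|
| General shift | $1/n$ | $r_G=(1+n\Delta^{4K-2})^{-1}$ | $1$ |
| Conditional shift | $1/n$ | see Theorem 4 | $\frac1m+\max_b m^{-1/b}(m/n)^{1/(2K-b)}$ |
| Target shift | $1/n$ | $r_G\wedge\max_b\dfrac{(m/n)^{(b-2)/(2K-b-2)}}{m\Delta^{2b-2}}$ | $1$ |
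| SSL | $1/(m+n)$ | $(m+n\Delta^{4K-2})^{-1}$ | $1/m$ |

*Table 1: Orders of the excess risk for $g=K$ and $m\le n$. Maxima are over $2\le b\le K$, and the exponent $0/0$ is read as $0$.*

### 5.1 Information-theoretic Characterization

Unlabelled data reveal the moments $M(\theta)=(\sum_y\pi_y\mu_y^l)_{l=1}^{2K-1}$. We therefore measure distinguishability by the pseudometric
$$\mathsf d(\xi,\xi')=\max\big\{\sqrt m\,\lVert\theta_s-\theta_s'\rVert,\ \sqrt n\,\lVert M(\theta_t)-M(\theta_t')\rVert\big\}.$$
For a prior $\omega$ on a compact set $\Omega\subseteq\Lambda^2$, let $B_\xi$ be the closed unit $\mathsf d$-ball around $\xi$, and put
$$\Gamma(\omega)=\sup_{\xi\in\Omega}\omega(B_\xi)\Big/\inf_{\xi\in\Omega}\omega(B_\xi).$$
The *net prior* is uniform on a maximal subset of $\Omega$ whose pairwise $\mathsf d$-distances exceed $1$.

**Theorem 2 (Excess Risk with Log-loss).**

(i) Let $\xi^*\in\Omega$ and $r>0$. Suppose $\lVert\theta_t-\theta_t^*\rVert^2\le r\,(1\vee\mathsf d(\xi,\xi^*))^2$ for all $\xi\in\Omega$. Then $\mathcal R_{\xi^*}(Q_\omega)\lesssim r\log(e\Gamma(\omega))$.

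(ii) There is $c_1>0$ such that, if $\lVert M(\theta_t)-M(\theta'_t)\rVert\le c_1\lVert\theta_t-\theta_t'\rVert$, then every predictor satisfies
$$\mathcal R_\xi(Q)\vee\mathcal R_{\xi'}(Q)\gtrsim e^{-C\mathsf d(\xi,\xi')^2}\lVert\theta_t-\theta_t'\rVert^2 .$$

### 5.2 Stability under a Shared Mechanism

It remains to determine how far $\theta_t$ can move when both its moments and its shared block are nearly fixed. This is the main step. For $2\le b\le g$, define
$$\sigma_b=\frac{b}{2g-b},\qquad\tau_b=\frac{b-2}{2g-b-2},$$
with $\tau_2=0$ also when $g=2$.

**Theorem 3 (Moment Stability).** Let $\theta\in\Lambda(g,\Delta)$ and $\theta'\in\Lambda$ satisfy $\lVert M(\theta)-M(\theta')\rVert\le\epsilon$. Let $0<\epsilon\le\eta$ and $\rho=\epsilon/\eta$.

(a) We have $\lVert\theta-\theta'\rVert\lesssim1\wedge\epsilon\Delta^{1-2g}$.

(b) If $\lVert\mu-\mu'\rVert\le\eta$, then
$$\lVert\theta-\theta'\rVert\lesssim\max_{2\le b\le g}\eta\rho^{\tau_b}\Delta^{1-b}.$$

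(c) If $\lVert\pi-\pi'\rVert\le\eta$, then
$$\lVert\theta-\theta'\rVert\lesssim\eta+\max_{2\le b\le g}\min\big\{(\eta\rho^{\sigma_b})^{1/b},\ \eta\rho^{\sigma_b}\Delta^{1-b}\big\}.$$

### 5.3 Excess Risk in Anti-Causal Learning

Let $\bar m=m\wedge n$, and define the effective sample sizes $N(\sigma)=\bar m^{1-\sigma}n^{\sigma}$.

**Theorem 4 (Minimax Excess Risk with Anti-causal Learning).** There is a constant $\Delta_0>0$ such that, for all $m,n\ge1$, $2\le g\le K$ and $0\le\Delta\le\Delta_0$, we have $\mathcal R^*_\bullet(g,\Delta)\asymp r_\bullet$, where:

- (General shift)
$$r_G=\frac1{1+n\Delta^{4g-2}}.$$
- (Conditional shift)
$$r_C=r_G\wedge\Big(\frac1m+\max_{2\le b\le g}\frac1{N(\sigma_b)^{1/b}+N(\sigma_b)\Delta^{2b-2}}\Big).$$
- (Target shift)
$$r_T=r_G\wedge\max_{2\le b\le g}\frac1{N(\tau_b)\Delta^{2b-2}}.$$
- (SSL)
$$r_S=\frac1{m+n\Delta^{4g-2}}.$$

The mixture strategy with the net prior on $\Omega_\bullet$ attains $r_\bullet$ for all $g$ and $\Delta$ simultaneously. Any fixed prior $\omega$ with a continuous positive density on the polytope $\Omega_\bullet$ attains it within a factor $C_\omega\log(m+n)$.

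**Corollary 5 (Conditional Shift without Separation).** If $m\asymp n^p$, then $\mathcal R_C^*(K,0)\asymp n^{-\gamma_K(p)}$. Here $\gamma_K(p)=1/K$ for $p\ge1$, and
$$\gamma_K(p)=\min\Big\{p,\ \min_{2\le b\le K}\Big(\frac pb+\frac{1-p}{2K-b}\Big)\Big\}\qquad(0<p\le1).$$
For $K\ge3$, the best exponent $1/K$ is reached exactly when $p\ge(K-1)/(2K)$. For fixed $p\in(0,\frac12]$, we have $K\gamma_K(p)\to\frac12+\sqrt{p(1-p)}$ as $K\to\infty$.

**Remark (Comparison).** For fixed $\Delta>0$, the rates $r_G,r_C,r_T$ have order $1/n$ and $r_S$ has order $1/(m+n)$. These are the orders of Wu et al., now uniform in the parameter and with no relation between $m$ and $n$.

Our lower bounds use only parameters with distinct $\mu_y$, at which the Fisher information is non-singular. Pointwise non-singularity therefore does not make $1/n$ the worst-case rate.

**Remark (Scope).** Wu et al. allow a different family for each class and assume fewer derivatives. We use one family, a setting in which classes can merge. They describe the label distribution by one scalar, whereas we leave all $K-1$ weights free. Our upper bounds hold for every such submodel, and our lower bounds concern the full model. We do not track the dependence of constants on $K$.

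## 6 Examples

Take four unit-variance Gaussian classes, so that $K=g=4$, and let $m\le n$.

**Conditional shift.** Without separation,
$$\mathcal R^*_C(4,0)\asymp\begin{cases}m^{-1},&m\le n^{3/13},\\ m^{-2/15}n^{-1/5},&n^{3/13}\le m\le n^{3/8},\\ n^{-1/4},&m\ge n^{3/8}.\end{cases}$$
The middle regime comes from three classes with spacing $h$ and a fourth at distance $R\gg h$. Rearranging the three changes their third moment by about $h^3$. Moving mass $(h/R)^3$ to or from the fourth class, together with small changes of location, hides this up to the fifth moment, which changes by $h^3R^2$. Neither sample detects the change if $(h/R)^3\asymp m^{-1/2}$ and $h^3R^2\asymp n^{-1/2}$. The resulting loss is $h^2\asymp m^{-2/15}n^{-1/5}$.

**Target shift.** Here
$$\mathcal R_T^*(4,\Delta)\asymp\frac1{1+n\Delta^{14}}\wedge\Big(\frac1{m\Delta^2}+\frac1{m^{2/3}n^{1/3}\Delta^4}+\frac1{n\Delta^6}\Big).$$
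Let $\Delta\to0$ with $m\asymp\Delta^{-5/2}$ and $n\asymp\Delta^{-7}$. The source sample locates every class to within $o(\Delta)$, and the target sample would suffice if the source sample were unlimited. Yet the middle term stays of order one, so no predictor is uniformly consistent.

## 7 Conclusions

We determined the minimax excess risk of anti-causal learning under all four shift conditions, for all sample sizes and down to zero separation. Once classes may be close, a shared mechanism changes the rate and can decide whether uniformly consistent prediction is possible. We leave open the case of vector-valued class parameters, the dependence of the constants on $K$, and whether the logarithm for a fixed smooth prior is necessary.

## Appendix A: Proofs

### A.1 Distance Lemma

**Lemma 6.** For $\theta,\theta'\in\Lambda$,
$$H^2(P_\theta,P_{\theta'})\asymp\chi^2(P_\theta\Vert P_{\theta'})\asymp\lVert\theta-\theta'\rVert^2,$$
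$$H^2(P^X_\theta,P^X_{\theta'})\asymp\chi^2(P^X_\theta\Vert P^X_{\theta'})\asymp\lVert M(\theta)-M(\theta')\rVert^2 .$$

**Proof.** By (1), it suffices to bound $\chi^2$ above and the $L^1$ distance below. List the numbers $\mu_y,\mu'_y$ as $z_1,\dots,z_{2K}$, and put $\phi_l(u)=\prod_{j\le l}(u-z_j)$. Newton's interpolation formula for $u\mapsto f_u(x)$ is exact at these points, so
$$P^X_\theta-P^X_{\theta'}=\sum_{l=0}^{2K-1}a_l\,f[z_1,\dots,z_{l+1}],\qquad a_l=\sum_y\big(\pi_y\phi_l(\mu_y)-\pi'_y\phi_l(\mu'_y)\big).$$
The passage from monomials to the $\phi_l$ is unitriangular with bounded entries. Hence $\lVert a\rVert\asymp\lVert M(\theta)-M(\theta')\rVert$. Each divided difference is bounded by $F$, and $P^X_{\theta'}\ge\kappa f_{\mu_1'}$. Condition 1 now gives the upper bound.

Condition 1 and Cauchy–Schwarz also give $F\in L^1$. By dominated convergence, the map $(z,a)\mapsto\lVert\sum_la_lf[z_1,\dots,z_{l+1}]\rVert_{L^1}$ is continuous on the compact set $[0,1]^{2K}\times\{\lVert a\rVert=1\}$. It never vanishes, because these $2K$ divided differences span the same space as the $2K$ functions in Condition 2. This gives the lower bound for the marginals. Taking all $\mu_y=u$ and all $\mu'_y=u'$ shows in particular that $\lVert f_u-f_{u'}\rVert_{L^1}\gtrsim|u-u'|$.

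For the joint laws, the bound $|\pi_yf_{\mu_y}-\pi'_yf_{\mu'_y}|\le2\lVert\theta-\theta'\rVert F$ controls $\chi^2$. The $L^1$ norm of this difference is at least $|\pi_y-\pi_y'|$, and also at least $\kappa\lVert f_{\mu_y}-f_{\mu'_y}\rVert_{L^1}-|\pi_y-\pi'_y|$. Together these give the lower bound. ∎

Taking products over the samples, we obtain, with $\mathsf d=\mathsf d(\xi,\xi')$,
$$\int\sqrt{d\mathbb P_\xi\,d\mathbb P_{\xi'}}\le e^{-c\mathsf d^2},\qquad 1+\chi^2(\mathbb P_\xi\Vert\mathbb P_{\xi'})\le e^{C\mathsf d^2},\qquad \mathrm{KL}(\mathbb P_\xi\Vert\mathbb P_{\xi'})\le C\mathsf d^2.\tag{2}$$

### A.2 Proof of Theorem 2

**Proof of (i).** The chain rule, convexity of KL and Lemma 6 give
$$\mathcal R_{\xi^*}(Q_\omega)\le\mathbb E_{\xi^*}\mathrm{KL}\Big(P_{\theta^*_t}\,\Big\Vert\int P_{\theta_t}\,\omega(d\xi\mid\mathcal D)\Big)\lesssim r\,\mathbb E_{\xi^*}\!\int\big(1+\mathsf d(\xi,\xi^*)^2\big)\,\omega(d\xi\mid\mathcal D).$$
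We show that the last expectation is $O(\log(e\Gamma))$, assuming $\Gamma<\infty$.

Let $\{\xi_j\}$ be a maximal subset of $\Omega$ with pairwise distances exceeding $1$. Since $\mathsf d$ is induced by a map into $(\mathbb R^{4K-1},\lVert\cdot\rVert)$, a ball of radius $x$ contains at most $(2x+1)^{4K-1}$ of the $\xi_j$. Partition $\Omega$ into Borel sets $A_j\subseteq B_{\xi_j}$, and put $\mathsf d_j=\mathsf d(\xi_j,\xi^*)$.

Let $E_j$ be the event that the likelihood at $\xi_j$ exceeds that at $\xi^*$. By (2),
$$\mathbb P_{\xi^*}(E_j)+\mathbb P_{\xi_j}(E_j^c)\le e^{-c\mathsf d_j^2}.$$
By (2) and Cauchy–Schwarz, we also have
$$\mathbb E_\xi\psi\lesssim(\mathbb E_{\xi'}\psi)^{1/2}\qquad\text{whenever }0\le\psi\le1\text{ and }\mathsf d(\xi,\xi')\le1.\tag{3}$$

Let $\bar{\mathbb P}$ be the $\omega$-average of $\mathbb P_\xi$ over $B=B_{\xi^*}$. On $E_j^c$, bound the denominator of the posterior below by its part over $B$. Together with (3), this gives
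$$\bar{\mathbb E}\,\omega(A_j\mid\mathcal D)\le\bar{\mathbb P}(E_j)+\frac1{\omega(B)}\int_{A_j}\mathbb P_\xi(E_j^c)\,\omega(d\xi)\lesssim\Gamma e^{-c\mathsf d_j^2/2}.$$
The same bound therefore holds under $\mathbb P_\xi$ for some $\xi\in B$. Applying (3) again gives $\mathbb E_{\xi^*}\omega(A_j\mid\mathcal D)\lesssim\sqrt\Gamma e^{-c\mathsf d_j^2/4}$. Summing over the $j$ with $\mathsf d_j\ge x-1$, we obtain
$$\mathbb E_{\xi^*}\,\omega\big(\mathsf d(\cdot,\xi^*)>x\mid\mathcal D\big)\le1\wedge C\sqrt\Gamma e^{-c'x^2}.$$
Integrating against $2x\,dx$ finishes the proof. ∎

**Proof of (ii).** Fix $\mathcal D$ and let $L=\mathrm{KL}(P_{\theta_t}\Vert P^X_{\theta_t}\otimes Q)$, so that $\mathcal R_\xi(Q)=\mathbb E_\xi L$. Define $L'$ likewise from $\theta_t'$. The triangle inequality for $H$ gives
$$\sqrt L+\sqrt{L'}\ge H(P_{\theta_t},P_{\theta'_t})-H(P^X_{\theta_t},P^X_{\theta'_t}).$$
By Lemma 6, the right side is $\gtrsim\lVert\theta_t-\theta'_t\rVert$ if $c_1$ is small. Integrate $L+L'$ against $\mathbb P_\xi\wedge\mathbb P_{\xi'}$, and use (1) and (2). ∎

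### A.3 Proof of Theorem 3

Every polynomial $\phi$ of degree at most $2K-1$ satisfies
$$\Big|\sum_j(\pi'_j-\pi_j)\phi(\mu_j)+\sum_j\pi'_j\big(\phi(\mu'_j)-\phi(\mu_j)\big)\Big|\le\epsilon\lVert\phi\rVert_1.\tag{4}$$
Given an index $i$, let $d_1\le\dots\le d_{K-1}$ be the sorted distances from $\mu_i$ to the other $\mu_j$. Any $g+1$ of the points span at least $\delta$, so
$$d_l\ge\delta/2\qquad(l\ge g).\tag{5}$$
Given also $b$, we call $i$ and its $b-1$ nearest neighbours *near*, and the remaining indices *far*. Empty products equal $1$.

**Proof of (a).** We may assume $\epsilon\le c\Delta^{2g-1}$ for a small $c$, since otherwise the claim is trivial. We first match the two sets of points.

Cut $[0,1]$ into cells at the midpoints of those gaps $\mu_{y+1}-\mu_y$ that are at least $\delta/g$. Each cell contains at most $g$ of the $\mu_y$, and they lie at distance at least $\delta/(2g)>\Delta/4$ from the other cells.

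Consider a cell that contains no more of the $\mu'_y$ than of the $\mu_y$, and a point $\mu_i$ in it. Suppose no $\mu'_j$ lies within $\Delta/4$ of $\mu_i$. Then (4) with $\phi(u)=\prod_{j\ne i}(u-\mu_j)\prod_j(u-\mu_j')$ gives $\epsilon\gtrsim|\phi(\mu_i)|\gtrsim\Delta^{2g-1}$, a contradiction. So each $\mu_i$ in such a cell has its own partner in that cell.

It follows that no cell has fewer of the $\mu'_y$ than of the $\mu_y$, and hence all cells have equally many. Every $\mu_i$ therefore has a partner, and the ordering gives $|\mu_i-\mu_i'|\le\Delta/4$ for all $i$.

Now let $W(u)=\prod_{j\ne i}(u-\mu_j)(u-\mu'_j)$. By (5), $|W(\mu_i)|\gtrsim\Delta^{2g-2}$. Comparing factors gives $|W(\mu'_i)/W(\mu_i)-1|\lesssim|\mu_i-\mu_i'|/\Delta$. Applying (4) to $(u-\mu'_i)W$ yields $|\mu_i-\mu_i'|\lesssim\epsilon\Delta^{2-2g}$. Applying it to $W$ then yields
$$|\pi_i-\pi'_i|\lesssim\epsilon\Delta^{2-2g}+|\mu_i-\mu'_i|/\Delta\lesssim\epsilon\Delta^{1-2g}.\qquad∎$$

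**Proof of (b).** The term $b=2$ of the bound is $\eta/\Delta$. We may therefore assume $\eta\le\Delta/4$, and need only bound the weights. Fix $i$ and $2\le b\le g$, and take
$$\phi(u)=\prod_{j\text{ near},\,j\ne i}\frac{u-\mu_j}{\mu_i-\mu_j}\ \prod_{j\text{ far}}\frac{(u-\mu_j)(u-\mu'_j)}{(\mu_i-\mu_j)(\mu_i-\mu'_j)}.$$
The first sum in (4) equals $\pi'_i-\pi_i$, and only near indices contribute to the second. Since $|\mu_i-\mu'_j|\ge\frac34|\mu_i-\mu_j|$, (5) gives
$$\lVert\phi\rVert_1\lesssim\Delta^{1-b}(d_b\cdots d_{g-1})^{-2}.$$

All near $\mu_j,\mu'_j$ lie in the interval $|u-\mu_i|\le2d_{b-1}$. On this interval the far factors are bounded, so $|\phi|\lesssim(d_{b-1}/\Delta)^{b-2}$. Markov's inequality for polynomials gives $|\phi'|\lesssim d_{b-1}^{b-3}\Delta^{2-b}$ there. Hence
$$|\pi_i-\pi'_i|\lesssim\frac{\epsilon}{\Delta^{b-1}(d_b\cdots d_{g-1})^2}+\frac{\eta\,d_{b-1}^{\,b-3}}{\Delta^{b-2}}.\tag{6}$$

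Choose the least $b\in\{2,\dots,g-1\}$ with $d_b\ge\rho^{1/(2g-b-2)}$, or $b=g$ if there is none.

The first term of (6) is then at most $\eta\rho^{\tau_b}\Delta^{1-b}$. For $b<g$ this follows from $1-\frac{2(g-b)}{2g-b-2}=\tau_b$, and for $b=g$ it follows from $\tau_g\le1$.

The second term is at most $\eta/\Delta$ if $b=2$. If $b\ge3$, minimality gives $d_{b-1}<\rho^{1/(2g-b-1)}$, so it is at most $\eta\rho^{\tau_{b-1}}\Delta^{2-b}$. ∎

**Proof of (c).** Here the points may move much further than their separation. Choose $i$ with $|\mu_i-\mu'_i|=q:=\lVert\mu-\mu'\rVert$, and assume $q>0$. Put $e_l=d_l+q\le2$. We claim that, for every $2\le b\le K$,
$$q\,e_1\cdots e_{b-1}\lesssim\frac{\epsilon}{(e_b\cdots e_{K-1})^2}+\eta\,e_{b-1}^{\,b}.\tag{7}$$

Let $L\ge4$ be a large constant, fixed in Step 2. In Steps 1–3 we assume that $b=K$ or $e_b\ge Le_{b-1}$. The near indices are then consecutive. With $a=e_{b-1}$, all near $\mu_j,\mu'_j$ lie in $J=[\mu_i-a,\mu_i+a]$. If $j$ is far and has rank $l$ in the sorted list of distances, then both $\mu_j$ and $\mu'_j$ lie at distance at least $e_l/2\ge La/2$ from $\mu_i$.

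*Step 1: a polynomial with the signs of the displacements.* Let $I_j$ be the closed interval between $\mu_j$ and $\mu'_j$. Put $s_j=1$ if $\mu'_j\ge\mu_j$, and $s_j=-1$ otherwise. Because $\mu$ and $\mu'$ are ordered, both endpoints of $I_j$ are non-decreasing in $j$, and $s_j\ne s_{j+1}$ implies $\max I_j\le\min I_{j+1}$.

For each near pair $j,j+1$ with $s_j\ne s_{j+1}$, let $l$ be the member whose index is further from $i$. Let $z_l$ be the endpoint of $I_l$ that faces the other interval. Different pairs give different indices $l\ne i$. Call the set of these indices $S$, and put $v=|S|\le b-1$. For one choice of sign, $Z(u)=\pm\prod_{l\in S}(u-z_l)$ satisfies $s_jZ\ge0$ on $I_j$ for every near $j$.

At least half of $I_i$ lies at distance at least $q/(4K)$ from every $z_l$. On all of $I_i$ we also have $|u-z_l|\ge|\mu_l-\mu_i|-2q$. Therefore
$$\int_{I_i}|Z|\gtrsim q\prod_{l\in S}\big(|\mu_l-\mu_i|+q\big).\tag{8}$$

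*Step 2: removing the far points while keeping the signs.* Put $x=(u-\mu_i)/a$ and $\tilde Z(x)=a^{-v}Z(u)$. This polynomial has leading coefficient $\pm1$ and roots in $[-1,1]$. Let $W(x)=\prod_\zeta(1-x/\zeta)$, where $\zeta$ runs over the $2(K-b)$ rescaled far points $\mu_j,\mu_j'$. Since $|\zeta|\ge L/2$, we have $\lVert W-1\rVert_1\le C/L$.

For a polynomial $A$ with $\deg A\le v+1$ and $A(0)=0$, divide with remainder:
$$(AW)'=x\tilde Z\,E_A+T_A,\qquad\deg T_A\le v .$$
Then $E_A$ and $T_A-A'$ are the quotient and remainder of $(A(W-1))'$. The divisor has bounded coefficients and leading coefficient $\pm1$, so
$$\lVert E_A\rVert_1+\lVert T_A-A'\rVert_1\le(C/L)\lVert A\rVert_1,$$
with $C$ depending only on $K$.

We also have $\lVert A'\rVert_1\ge\lVert A\rVert_1$. For large $L$, the linear map $A\mapsto T_A$ between spaces of dimension $v+1$ is therefore invertible, with inverse of norm at most $2$. Choose $A$ with $T_A=\tilde Z$. Then $\lVert A\rVert_1\le2^{K+1}$, and we fix $L$ so large that also $\lVert E_A\rVert_1\le\frac12$.

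The polynomial $\phi(u)=a^{v+1}A(x)W(x)$ has degree at most $2K-b$ and vanishes at all far points. On $J$ it satisfies
$$|\phi|\lesssim a^{v+1},\qquad\phi'=Z\cdot(1+xE_A),\qquad 1+xE_A\ge\tfrac12 .$$
As a polynomial in $u$, the factor $a^{v+1}A(x)$ has bounded coefficients. Hence $\lVert\phi\rVert_1\lesssim(e_b\cdots e_{K-1})^{-2}$.

*Step 3: testing.* Apply (4) to $\phi$. The first sum is $O(\eta a^{v+1})$. Every term of the second sum is non-negative, and the $i$-th is at least $\frac\kappa2\int_{I_i}|Z|$. By (8),
$$q\prod_{l\in S}\big(|\mu_l-\mu_i|+q\big)\lesssim\frac\epsilon{(e_b\cdots e_{K-1})^2}+\eta a^{v+1}.$$
Multiply by the factors $|\mu_l-\mu_i|+q$ of the remaining $b-1-v$ near indices $l\ne i$. Each is at most $a\le2$, so (7) follows.

*Step 4: the remaining $b$.* Use downward induction from $b=K$. If $e_b<Le_{b-1}$, divide (7) for $b+1$ by $e_b$ to get
$$q\,e_1\cdots e_{b-1}\lesssim\frac{\epsilon\,e_b}{(e_b\cdots e_{K-1})^2}+\eta\,e_b^{\,b}.$$
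Since $e_b\le2\wedge Le_{b-1}$, this gives (7) for $b$. The claim is proved.

*Step 5: choosing $b$.* For $b\le g$, combine (7), (5) and $e_l\ge\Delta+q$ to obtain
$$q\lesssim\frac{\epsilon}{(\Delta+q)^{b-1}(e_b\cdots e_{g-1})^2}+\frac{\eta\,e_{b-1}^{\,b-1}}{(\Delta+q)^{b-2}} .$$
Choose the least $b\in\{2,\dots,g-1\}$ with $e_b\ge\rho^{1/(2g-b)}$, or $b=g$ if there is none.

Since $1-\frac{2(g-b)}{2g-b}=\sigma_b$, the first term is at most $\eta\rho^{\sigma_b}(\Delta+q)^{1-b}$. The second is at most $2\eta$ if $b=2$. If $b\ge3$, minimality bounds it by $\eta\rho^{\sigma_{b-1}}(\Delta+q)^{2-b}$.

So either $q\lesssim\eta$, or $q(\Delta+q)^{b'-1}\lesssim\eta\rho^{\sigma_{b'}}$ for some $2\le b'\le g$. This proves (c). ∎

### A.4 Indistinguishable Pairs Lemma

**Lemma 7.** There is $c_0\in(0,1)$ with the following property. Let $2\le b\le g$, $0<2\Delta\le h\le c_0R$, $R\le1/(4K)$ and $0<w\le c_0$. Then $\Lambda(g,\Delta)$ contains a pair $\theta,\theta'$ of each of the following types.

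| Type | $\lVert\pi-\pi'\rVert$ | $\lVert\mu-\mu'\rVert$ | $\lVert M(\theta)-M(\theta')\rVert$ |
|---|---|---|---|
| $\mathrm G$ | $\asymp w$ | $\lesssim wh$ | $\lesssim wh^{2g-1}$ |
| $\mathrm T_b$ | $\asymp w$ | $\lesssim wh^{b-1}R^{2-b}$ | $\lesssim wh^{b-1}R^{2(g-b)}$ |
| $\mathrm C_b$ | $\lesssim wh^bR^{-b}$ | $\asymp wh$ | $\lesssim wh^bR^{2(g-b)}$ |

Moreover, $\mu=\mu'$ for type $\mathrm T_g$, and $\pi=\pi'$ for type $\mathrm C_g$.

**Proof.** For type G take $b=g$. Let $\theta$ have uniform weights and
$$\mu_j=jh\ \ (j\le b),\qquad\mu_j=jR\ \ (b<j\le g),\qquad\mu_j=\tfrac12+\tfrac j{2K}\ \ (j>g).$$
Classes $j>g$ stay fixed. Allow each other $\mu_j$ to move by at most $h/4$, and each other weight by at most $1/K-\kappa$, keeping the total weight equal to $1$. This neighbourhood lies in $\Lambda(g,\Delta)$. Within it, the first $b$ points have mutual distances $\asymp h$, and all other distances among the first $g$ points are $\asymp R$.

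Consider a functional
$$\Phi(\phi)=\sum_{j\le g}\big(\alpha_j\phi(\mu_j)+\beta_j\phi'(\mu_j)\big),$$
with coefficients smooth in $\mu$ and with $\Phi(1)=0$. It defines a flow $\dot\pi_j=\alpha_j$, $\dot\mu_j=\beta_j/\pi_j$. The flow preserves total weight and satisfies $\dot M_l=\Phi(u^l)$.

In each case below, $|\alpha_j|\lesssim1$ and $|\beta_j|\lesssim h$. For small $c_0$, the flow from $\theta$ therefore stays in the neighbourhood up to time $c_0$. We let $\theta'$ be its value at time $w$. A coefficient that never vanishes keeps its sign, so the table follows by integrating the estimates below.

*Type G.* Take $\Phi(\phi)=h^{2g-1}\phi[\mu_1,\mu_1,\dots,\mu_g,\mu_g]$. Partial fractions give
$$\beta_j=h^{2g-1}\prod_{l\le g,\,l\ne j}(\mu_j-\mu_l)^{-2},\qquad\alpha_j=-2\beta_j\sum_{l\le g,\,l\ne j}(\mu_j-\mu_l)^{-1}.$$
Thus $\beta_j\asymp h$, $|\alpha_j|\lesssim1$ and $\alpha_1\asymp1$. Also $|\Phi(u^l)|\lesssim h^{2g-1}$.

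*Type $\mathrm T_b$.* Take
$$\Phi(\phi)=h^{b-1}R^{2(g-b)}\,\phi[\mu_1,\dots,\mu_b,\mu_{b+1},\mu_{b+1},\dots,\mu_g,\mu_g].$$
For $j\le b$, partial fractions give $\beta_j=0$ and $|\alpha_j|\asymp1$. For $j>b$ they give
$$|\beta_j|\asymp h^{b-1}R^{2(g-b)}R^{-(2g-b-2)}=h^{b-1}R^{2-b},\qquad|\alpha_j|\lesssim|\beta_j|/R.$$
Also $|\Phi(u^l)|\lesssim h^{b-1}R^{2(g-b)}$.

*Type $\mathrm C_b$.* Put $x_j=\mu_j/R$. On polynomials $\psi$ of degree less than $2g-b$, consider the $2g-b$ functionals
$$\psi(x_1);\qquad\psi'[x_1,\dots,x_l]\ \ (1\le l<b);\qquad\psi(x_j),\ \psi'(x_j)\ \ (b<j\le g).\tag{9}$$
Suppose first that $x_1=\dots=x_b=0$ and $|x_j-j|\le\frac14$ for $j>b$. Then the functionals are non-zero multiples of Hermite interpolation data, so they form a basis of the dual space. By continuity and compactness, they remain a basis, with uniformly bounded inverse, when $h/R\le c_0$ and $c_0$ is small.

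We can therefore subtract from $\psi'[x_1,\dots,x_b]$ a combination of (9), with bounded smooth coefficients, to obtain a functional $\Psi$ that vanishes on degrees less than $2g-b$. If $b=g$, nothing needs to be subtracted. Put
$$\Phi(\phi)=(h/R)^b\,\Psi(\psi),\qquad\psi(x)=\phi(Rx).$$

Since $\psi'[x_1,\dots,x_l]=R^l\phi'[\mu_1,\dots,\mu_l]$, we get $|\alpha_j|\lesssim(h/R)^b$ and $|\beta_j|\lesssim h$. The point $x_b$ does not occur in (9), so
$$\beta_b=h^b\prod_{l<b}(\mu_b-\mu_l)^{-1}\asymp h.$$
Finally, $\Phi(u^l)=(h/R)^bR^l\,\Psi(x^l)$. This vanishes for $l<2g-b$, and is $O(h^bR^{2(g-b)})$ for $2g-b\le l<2K$. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** Fix $\xi^*\in\Omega_\bullet$ with $\theta^*_t\in\Lambda(g,\Delta)$. For $\xi\in\Omega_\bullet$, put $\lambda=1\vee\mathsf d(\xi,\xi^*)$. The shared blocks of $\theta_t$ and $\theta_t^*$ differ by at most $\lambda m^{-1/2}$.

Apply Theorem 3 with $\epsilon=\lambda n^{-1/2}$ and $\eta=\lambda\bar m^{-1/2}$, so that $\eta\rho^\sigma=\lambda N(\sigma)^{-1/2}$. In each case we obtain $\lVert\theta_t-\theta^*_t\rVert^2\lesssim\lambda^2r_\bullet$:

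- For general shift, use (a).
- For SSL, use (a) and $r_S\asymp r_G\wedge m^{-1}$.
- For target shift, use (a) and (b).
- For conditional shift, use (a) and (c). Here $1/\bar m\le1/m+1/n$, and $1/n$ is absorbed by the term $b=g$.

Theorem 2(i) now applies. For the net prior, every unit ball contains between $1$ and $3^{4K-1}$ net points, so $\Gamma\le3^{4K-1}$. For a continuous positive density, convexity of $\Omega_\bullet$ gives $B_\xi\supseteq\xi+c(m+n)^{-1/2}(\Omega_\bullet-\xi)$. Hence $\Gamma\le C_\omega(m+n)^{2K}$.

**Lower bounds.** The classes grow as $\Delta$ decreases, and each $r_\bullet$ is continuous at $\Delta=0$. We may therefore assume $\Delta>0$.

Every pair in Lemma 7 satisfies $\lVert M(\theta)-M(\theta')\rVert\lesssim h\lVert\theta-\theta'\rVert$. Fix $\Delta_0\le\min\{\delta/K,\,c_0/(8K)\}$ so small that the hypothesis of Theorem 2(ii) holds whenever $h\le2\Delta_0$.

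We use such a pair as the two target parameters. We copy their shared blocks to the source, and give the other source blocks a common value. If the moments differ by $O(n^{-1/2})$ and the shared blocks by $O(m^{-1/2})$, Theorem 2(ii) gives $\mathcal R^*_\bullet\gtrsim\lVert\theta-\theta'\rVert^2$.

Put $\epsilon=n^{-1/2}$, $\eta=\bar m^{-1/2}$ and $\rho=\epsilon/\eta$. Unless stated otherwise, $R=1/(4K)$.

*General shift and SSL.* Use type G with $h=2\Delta$ and $w=c_0\min\{1,\epsilon\Delta^{1-2g},v\}$. Take $v=1$ for general shift, $v=m^{-1/2}$ for SSL and conditional shift, and $v=m^{-1/2}/\Delta$ for target shift. This gives
$$\mathcal R^*_G\gtrsim r_G,\qquad\mathcal R^*_S,\ \mathcal R^*_C\gtrsim r_G\wedge\frac1m,\qquad\mathcal R^*_T\gtrsim r_G\wedge\frac1{m\Delta^2}.\tag{10}$$
General shift and SSL are settled. In the other two cases it suffices to treat each term of the maximum, truncated at $r_G$.

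*Target shift.* Type $\mathrm T_g$, with $h=2\Delta$ and $w=c_0(1\wedge\epsilon\Delta^{1-g})$, gives
$$\mathcal R^*_T\gtrsim1\wedge(n\Delta^{2g-2})^{-1}.$$
This settles the case $m\ge n$. For $m<n$, this bound and (10) cover $b=g$ and $b=2$.

For $2<b<g$, put $\epsilon_b=\eta\rho^{\tau_b}$ and $R=\rho^{1/(2g-b-2)}/(4K)$. Then
$$\epsilon_bR^{2-b}\asymp\eta,\qquad\epsilon_bR^{2(g-b)}\asymp\epsilon .$$
If $2\Delta>c_0R$, then $\epsilon_b\Delta^{1-b}\lesssim\eta/\Delta$, and (10) suffices. Otherwise use type $\mathrm T_b$ with $h=2\Delta$ and $w=c_0(1\wedge\epsilon_b\Delta^{1-b})$. The locations differ by $O(\eta)$ and the moments by $O(\epsilon)$. Hence
$$\mathcal R^*_T\gtrsim w^2\asymp1\wedge\big(N(\tau_b)\Delta^{2b-2}\big)^{-1}.$$

*Conditional shift.* Now put $\epsilon_b=\eta\rho^{\sigma_b}\le1$, and let
$$h=\max\{2\Delta,\ \Delta_0\epsilon_b^{1/b}\}\le2\Delta_0,\qquad w=c_0\Delta_0^b\,\epsilon_bh^{-b}\le c_0 .$$
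Then $(wh)^2\asymp\min\{\epsilon_b^{2/b},\epsilon_b^2\Delta^{2-2b}\}$, which is the order of the $b$-th term of $r_C$.

For $b=g$ we have $\epsilon_g=\epsilon$. Type $\mathrm C_g$ leaves the weights unchanged and moves the moments by $O(\epsilon)$, so $\mathcal R^*_C\gtrsim(wh)^2$. If $m\ge n$, this term is the largest and we are done.

For $m<n$ and $b<g$, take $R=\rho^{1/(2g-b)}/(4K)$. Then
$$\epsilon_bR^{-b}\asymp\eta,\qquad\epsilon_bR^{2(g-b)}\asymp\epsilon .$$
If $h>c_0R$, then $wh\lesssim\epsilon_bR^{1-b}\lesssim\eta$, and (10) suffices. Otherwise type $\mathrm C_b$ moves the weights by $O(\eta)$ and the moments by $O(\epsilon)$. Again $\mathcal R^*_C\gtrsim(wh)^2$. ∎

### A.6 Proof of Corollary 5

Set $g=K$ and $\Delta=0$ in Theorem 4. The identity $N(\sigma_b)^{1/b}=\bar m^{1/b}(n/\bar m)^{1/(2K-b)}$ gives the formula for $\gamma_K$.

For $p\le1$, the function $b\mapsto p/b+(1-p)/(2K-b)$ is convex and equals $1/K$ at $b=K$. For $K\ge3$, its minimum over $\{2,\dots,K\}$ is attained at $K$ exactly when its value at $K-1$ is at least $1/K$. This is equivalent to $p\ge(K-1)/(2K)$, which also implies $p\ge1/K$.

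Finally, for $0<p\le\frac12$, writing $b=xK$ gives
$$K\gamma_K(p)\to\min_{0<x\le1}\Big(\frac px+\frac{1-p}{2-x}\Big)=\frac{(\sqrt p+\sqrt{1-p})^2}{2}=\frac12+\sqrt{p(1-p)}.\qquad∎$$
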